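\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\linf}{\ell_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Infinite Lewis Weights and the Kirchhoff Index:\\
Sharp Ratios and a Near-Linear Time Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a connected graph with $n$ vertices and $m$ edges, the ER-minimization problem asks for nonnegative edge weights of total one that minimize the Kirchhoff index. Suliman and Weinstein proposed the $\linf$-Lewis weights as a fast approximate solution. They stated an approximation ratio of $3.12$ for trees and conjectured a ratio of $O(\log n)$ for all graphs.

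We show that both statements are false and determine the true worst-case ratios. On trees the worst ratio is $\sqrt n/8+1/2+o(1)$. On connected graphs it is $(1+o(1))\sqrt{n/32}$. The general upper bound comes from a new dual certificate, which combines the biharmonic embedding with the Green's function of a killed random walk.

We then show that the algorithmic goal behind the conjecture can be reached, and exceeded, with different weights. We give a randomized algorithm that computes a $(1+\eps)$-approximate solution on every connected graph in $\widetilde O(m/\eps^4)$ real arithmetic operations.
\end{abstract}

\section{Introduction}

The $\linf$-Lewis weights of a matrix describe the smallest centered ellipsoid that contains its rows. In statistics they are known as the \emph{D-optimal design}. When the rows are the incidence vectors $b_e$ of a connected graph $G$, and $L_g=\sum_e g_eb_eb_e^T$ is the weighted Laplacian, the normalized Lewis weights $g_{\ell w}$ solve
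\[
\text{maximize }\ \log\det\bigl(L_g+\tfrac1n\one\one^T\bigr)\qquad\text{subject to }\ g\ge0,\ \one^Tg=1 .
\]
They can be approximated by a small number of leverage score computations \cite{CCLY19}, and hence in near-linear time on graphs \cite{SS11}. This paper concerns their relation to a second criterion, \emph{A-optimal design}, for which no comparably fast algorithm was available.

\paragraph{Minimizing effective resistances.}
Let $R_{uv}(g)$ be the effective resistance between $u$ and $v$ under conductances $g$. Ghosh, Boyd and Saberi \cite{GBS08} posed the problem
\begin{equation}\tag{ERMP}
\text{minimize }\ \cK(g):=\sum_{u<v}R_{uv}(g)=n\Tr L_g^+\qquad\text{subject to }\ g\ge0,\ \one^Tg=1 .
\end{equation}
The objective is the Kirchhoff index, and we write $\cK^*$ for its minimum. They found the optimum in closed form on trees. For general graphs they gave an interior point method, which takes about $m^{3.5}$ time.

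Suliman and Weinstein \cite{SW23} suggested using $g_{\ell w}$ instead, and studied the ratio
\[
\alpha(G):=\cK(g_{\ell w})/\cK^* .
\]
Their first main theorem \cite[Theorem 1.3]{SW23} states that $\alpha\le3.12$ on trees. Their second bounds $\alpha(G)$ by a quantity $\alpha_{\min}(G)$, which is at most the diameter of $G$ and at most the condition number of $L_{g_{\ell w}}$. They conjectured that $\alpha(G)=O(\log n)$ always \cite[Conjecture 1.5]{SW23}. As far as we know, $\alpha_{\min}$ has remained the best published guarantee for the ERMP in near-linear time on general graphs.

That the A- and D-criteria can disagree on graphs is familiar from discrete block designs \cite{BC09}. There is also a literature on lowering the Kirchhoff index by selecting or adding whole edges, for example \cite{LZ20,Aug26}. Those problems are discrete and have different constraints. We are left with two questions:
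\begin{quote}\emph{How large can $\alpha(G)$ be? And how well can the ERMP be approximated in near-linear time, by any choice of weights?}\end{quote}

\subsection{Main Results}

All graphs are simple and connected. Our first result corrects the theorem on trees.

\begin{theorem}[Trees]\label{thm:trees}
The maximum of $\alpha$ over trees on $n$ vertices is
\[
\frac{\sqrt n}{8}+\frac12+O(n^{-1/2}).
\]
\end{theorem}

Thus Theorem 1.3 and Conjecture 1.5 of \cite{SW23} are false. In \S\ref{sec:trees} we give a tree on $1001$ vertices with $\alpha>4.4$ and locate the faulty step. The bound $\alpha\le\alpha_{\min}$ is not affected. The shape that \cite{SW23} singled out, two stars joined by a path, does give the asymptotic maximum, but the path must have length about $2\sqrt n$.

Our second result settles the first question for all graphs, including the leading constant. General graphs are worse than trees by a factor of $\sqrt2$.

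\begin{theorem}[General graphs]\label{thm:general}
The maximum of $\alpha$ over connected graphs on $n$ vertices satisfies
\[
\sqrt{n/32}-O(1)\ \le\ \max_G\alpha(G)\ \le\ \sqrt{n/32}+O(n^{5/12}).
\]
\end{theorem}

The conjecture would have given an $O(\log n)$-approximation in near-linear time. Our third result gives an approximation scheme. We count operations on real numbers, including square roots and exponentials, at unit cost, and $\widetilde O$ hides factors polylogarithmic in $n/\eps$.

\begin{theorem}[Approximation scheme]\label{thm:algorithm}
There is a randomized algorithm which, given a connected graph and $\eps\in(0,1)$, runs in time $\widetilde O(m/\eps^4)$ and with probability at least $1-1/n$ returns weights $g\ge0$ with $\one^Tg=1$ and
\[
\cK(g)\le(1+\eps)\,\cK^* .
\]
\end{theorem}

\section{Technical Overview}

Both the bounds and the algorithm use the quantity $\Phi=\sqrt{\cK^*/n}$. It is the least cost of a flow that carries a vector on each edge, where an edge costs the Euclidean norm of its vector. Dually, $\Phi$ is bounded below by embeddings of the vertices in which every edge has length at most one.

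\paragraph{Overview of Theorems \ref{thm:trees} and \ref{thm:general}.}
On trees there is an explicit formula for $\alpha$, and the Kantorovich inequality bounds it. For general graphs, let $L$ be the Laplacian of the Lewis weights scaled to total $n-1$, and let $T=\Tr L^+$. Two embeddings are available. The \emph{local} one places the vertices on a regular simplex and gives $\Phi\gtrsim n/\sqrt2$. The \emph{global} one uses the columns of $2L^+/\sqrt n$ and gives $\Phi\ge2T/\sqrt n$. Taking the better of the two yields $\alpha\le\sqrt{n/2}$, which is four times too large.

We prove that, in the relevant range of $T$, the two lower bounds asymptotically \emph{add}. To do so we must shrink the local embedding on every edge where the global one is long, without losing much elsewhere. We build the local embedding from the Green's function of a random walk that is killed at a rate proportional to its speed in the global embedding. Such a walk dies near its starting point. A capacity estimate then shows that an edge of global length $d$ has squared local length at most $1-d+o(1)$, so the two embeddings fit side by side. The total killing rate is $o(n)$, so the local embedding keeps almost all of its value.

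\paragraph{Overview of Theorem \ref{thm:algorithm}.}
For a single commodity, an $\ell_1$-oblivious routing can be boosted to a near-optimal flow by first-order methods \cite{She17,Zuz23}. We follow that approach. The obstacle is that the ERMP has $n$ commodities, so even one iterate is too large to write down. We design an iteration in which every iterate is a \emph{linear operator}, specified by a short list of diagonal matrices. The only nonlinear steps use norms and inner products of rows, and we estimate these with fresh random sketches, in the manner of \cite{SS11}. Polylogarithmically many random vectors suffice in each round.

\paragraph{Organization.}
\S\ref{sec:prelim} gives the background and the flow formulation. \S\ref{sec:ratio} proves Theorems \ref{thm:trees} and \ref{thm:general}. \S\ref{sec:algorithm}, which is independent of \S\ref{sec:ratio}, proves Theorem \ref{thm:algorithm}.

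\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $G=(V,E)$ have $n\ge2$ vertices. We write $\one_S$ for the indicator vector of $S\subseteq V$ and $\one_u$ for $\one_{\{u\}}$. The incidence matrix $B\in\R^{n\times m}$ has columns $b_e=\one_u-\one_v$, for $e=uv$ oriented arbitrarily. Let $\Pi=I-\one\one^T/n$. If the support of $g$ connects $V$, then
\[
R_{uv}(g)=(\one_u-\one_v)^TL_g^+(\one_u-\one_v),
\]
and this is a metric \cite{KR93}. Otherwise we set $\cK(g)=\infty$.

The norm $\|\cdot\|$ is Euclidean, and $\ip XY=\Tr X^TY$. For a matrix $F$ with rows $F_e$, $e\in E$, put
\[
\|F\|_{2,1}=\sum_e\|F_e\|,\qquad \|F\|_{2,\infty}=\max_e\|F_e\| .
\]

\subsection{Lewis Weights}

\begin{definition}\label{def:lw}
The $\linf$-Lewis weights of $G$ are the vector $w\ge0$ with connected support such that $\sum_ew_e=n-1$ and $R_e(w)\le1$ for every $e\in E$. We set $g_{\ell w}=w/(n-1)$.
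\end{definition}

By the Kiefer--Wolfowitz theorem \cite{KW60}, these conditions say exactly that $g_{\ell w}$ is D-optimal. So $w$ exists, and it is unique by strict concavity of $\log\det$. Foster's identity $\sum_ew_eR_e(w)=n-1$ forces $R_e(w)=1$ whenever $w_e>0$, which is the fixed-point equation used in \cite{SW23}. On edges of weight zero we only have the inequality. Throughout, we write
\begin{equation}\label{eq:alpha}
L=L_w,\qquad T=\Tr L^+,\qquad \Phi=\sqrt{\cK^*/n},\qquad\text{so that}\qquad \alpha(G)=\frac{(n-1)T}{\Phi^2}.
\end{equation}

\subsection{The ERMP as a Flow Problem}

Call $F\in\R^{m\times n}$ a \emph{routing} if $BF=\Pi$. The next lemma is the Laplacian case of the conic formulation of A-optimal design \cite[Theorem 4.1]{Sag11}. Part (c) is the dual bound of \cite{GBS08}.

\begin{lemma}\label{lem:flow}
\leavevmode
\begin{enumerate}
\item[(a)] If $F$ is a routing and $g\ge0$ is positive on its nonzero rows, then $\cK(g)/n\le\sum_{e:F_e\ne0}\|F_e\|^2/g_e$.
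\item[(b)] $\Phi=\min\{\|F\|_{2,1}:F\text{ is a routing}\}$.
\item[(c)] $\ip X\Pi\le\Phi\,\|B^TX\|_{2,\infty}$ for every $X\in\R^{n\times n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vectors $b_e$ with $F_e\ne0$ span $\one^\perp$, so the support of $g$ is connected. Column $u$ of $F$ is a flow with demand $\Pi\one_u$. By Thomson's principle its energy is at least $(L_g^+)_{uu}$. Sum over $u$.

(b) Taking $g_e=\|F_e\|/\|F\|_{2,1}$ in (a) gives $\Phi\le\|F\|_{2,1}$. Conversely, if $g$ is optimal, the routing $F=\diag(g)B^TL_g^+$ satisfies
\[
\|F\|_{2,1}=\sum_eg_e\|L_g^+b_e\|\le\Bigl(\sum_eg_e\|L_g^+b_e\|^2\Bigr)^{1/2}=(\Tr L_g^+)^{1/2}=\Phi .
\]

(c) For an optimal routing $F$ we have $\ip X\Pi=\ip{B^TX}F\le\|B^TX\|_{2,\infty}\,\Phi$.
\end{proof}

\section{The Approximation Ratio of $\linf$-Lewis Weights}\label{sec:ratio}

\subsection{Trees: Proof of Theorem \ref{thm:trees}}\label{sec:trees}

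On a tree, $w=\one$. If $S$ is one side of the edge $e$, its \emph{congestion} is $c_e=|S|(n-|S|)$. The routing is unique, and its row $e$ is $\pm\one_S^T\Pi$, of squared norm $c_e/n$. Also $nT=\sum_ec_e$. This recovers the formula of \cite{GBS08,SW23}:
\begin{equation}\label{eq:tree}
\alpha=\frac{m\sum_ec_e}{\bigl(\sum_e\sqrt{c_e}\bigr)^2}.
\end{equation}

\paragraph{Upper bound.}
We use the standard proof of the Kantorovich inequality. Put $p=\sqrt{n-1}$ and $q=n/2$. Then $p\le\sqrt{c_e}\le q$, and so $c_e\le(p+q)\sqrt{c_e}-pq$. Let $\sigma$ be the mean of the numbers $\sqrt{c_e}$, and let $\sigma_0=2pq/(p+q)$. Then
\begin{equation}\label{eq:kant}
\frac{m\sum_ec_e}{\bigl(\sum_e\sqrt{c_e}\bigr)^2}\ \le\ \frac{(p+q)\sigma-pq}{\sigma^2}
=\frac{(p+q)^2}{4pq}\Bigl(1-\bigl(1-\sigma_0/\sigma\bigr)^2\Bigr),
\end{equation}
with equality for any list of numbers $c_e\in\{p^2,q^2\}$. Hence
\[
\alpha\le\frac{(p+q)^2}{4pq}=\frac q{4p}+\frac12+\frac p{4q}=\frac{\sqrt n}8+\frac12+O(n^{-1/2}).
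\]

\paragraph{Lower bound.}
Let $k$ be an integer nearest to $mp/(p+q)$, so $k=\Theta(\sqrt n)$. Take a path with $k$ edges, and attach $m-k$ leaves to its two ends as evenly as possible. Leaf edges have $c_e=p^2$. Path edges have $c_e=q^2-O(k^2)=q^2(1-O(1/n))$.

Replacing the latter values by $q^2$ changes \eqref{eq:tree} by a factor $1+O(1/n)$. For the modified list, equality holds in \eqref{eq:kant}, and $\sigma=p+(q-p)k/m=\sigma_0+O(1)$. Since $\sigma_0\ge p$, we get
\[
\alpha=\frac{(p+q)^2}{4pq}\bigl(1-O(1/n)\bigr)=\frac{\sqrt n}8+\frac12+O(n^{-1/2}). \tag*{\qed}
\]

\paragraph{An explicit counterexample.}
Take a path with $60$ edges and attach $470$ leaves to each end, so $n=1001$. There are $940$ edges with $c_e=1000$ and $60$ edges with $471\cdot530\le c_e\le500.5^2$. By \eqref{eq:tree},
\[
\alpha\ge\frac{1000\,(940\cdot1000+60\cdot471\cdot530)}{(940\cdot31.63+60\cdot500.5)^2}>4.4 .
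\]
The last step of the proof in \cite{SW23} enlarges a tree and uses that this cannot decrease $\alpha$. That claim rests on $\cK^*$ not increasing under the enlargement. This is true when edges are added on a fixed vertex set, but not when vertices are added.

\subsection{General Graphs: Proof of Theorem \ref{thm:general}}

Define the metric
\[
d(u,v)=\frac2{\sqrt n}\,\|L^+(\one_u-\one_v)\|,
\]
and write $d_e=d(u,v)$ for $e=uv$. Up to scaling, this is the biharmonic distance \cite{LRF10}. It satisfies the known identity (see \cite[Corollary 4.3]{BLWN24})
\begin{equation}\label{eq:foster}
\sum_ew_ed_e^2=\frac4n\Tr(L^+LL^+)=\frac{4T}n .
\end{equation}

\subsubsection{The Global Embedding}

Biharmonic lengths of edges in unweighted graphs were bounded in \cite{BLWN24}. We need a bound for pairs of sets, with the right constant.

\begin{lemma}\label{lem:sets}
Let $S,S'\subset V$ be disjoint and nonempty. Suppose that $S$ lies within $d$-distance $r$ of $u$, and $S'$ within $d$-distance $r$ of $v$. Let $h$ equal $1$ on $S$ and $0$ on $S'$, with $Lh=0$ at all other vertices. Then $0\le h\le1$ and
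\[
\frac1{h^TLh}\ge d(u,v)-2r .
\]
In particular $d(u,v)\le R_{uv}(w)$ for all $u,v$, and $d_e\le1$ for all $e\in E$.
\end{lemma}

\begin{proof}
The maximum principle gives $0\le h\le1$. So $Lh$ is nonnegative on $S$ and nonpositive on $S'$. Its entries sum to zero, and those on $S$ sum to $C:=h^TLh>0$. Therefore $Lh=C(\nu-\nu')$ for probability vectors $\nu$ on $S$ and $\nu'$ on $S'$. It follows that
\[
\frac2{\sqrt n}\|L^+(\nu-\nu')\|=\frac{2\|\Pi h\|}{C\sqrt n}\le\frac{2\|h-\frac12\one\|}{C\sqrt n}\le\frac1C .
\]
By convexity, $\frac2{\sqrt n}\|L^+(\nu-\one_u)\|\le r$, and likewise for $\nu'$ and $v$. The triangle inequality proves the bound. For the last statement take $S=\{u\}$, $S'=\{v\}$ and $r=0$, in which case $1/C=R_{uv}(w)$.
\end{proof}

Applying Lemma \ref{lem:flow}(c) to $X=2L^+/\sqrt n$ now gives
\begin{equation}\label{eq:global}
\Phi\ge\frac{2T}{\sqrt n},\qquad\text{and hence}\qquad\alpha(G)\le\frac{n^2}{4T}.
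\end{equation}

\subsubsection{The Local Embedding}

Fix $r>0$. Define a positive diagonal matrix $D$ and the killed Green's function $\Gamma$ by
\[
D_{uu}=\frac1{r^2}\sum_{v:\,uv\in E}w_{uv}\,d(u,v),\qquad \Gamma=(L+D)^{-1}.
\]
By Cauchy--Schwarz and \eqref{eq:foster},
\begin{equation}\label{eq:trD}
\Tr D=\frac2{r^2}\sum_ew_ed_e\le\frac2{r^2}\Bigl((n-1)\frac{4T}n\Bigr)^{1/2}\le\frac{4\sqrt T}{r^2}.
\end{equation}
The next lemma is the main step. It includes the edges of Lewis weight zero.

\begin{lemma}\label{lem:killed}
For every $e\in E$ we have $b_e^T\Gamma b_e\le1-d_e+6r$.
\end{lemma}

\begin{proof}
The matrix $L+D$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So $\Gamma$ is entrywise nonnegative. Put
\[
P=\Gamma D=I-\Gamma L .
\]
Then $P$ is nonnegative and $P\one=\one$. Its row $u$ is the law of the vertex at which a walk from $u$ is killed.

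We first show that this law is concentrated near $u$. Let $f=d(u,\cdot)$. The triangle inequality gives $|(Lf)(y)|\le r^2D_{yy}$ for every vertex $y$. Since $f(u)=0$,
\[
\sum_yP_{uy}\,d(u,y)=(Pf)(u)=-(\Gamma Lf)(u)\le r^2(\Gamma D\one)(u)=r^2 .
\]
By Markov's inequality, row $u$ of $P$ has mass at least $1-r$ within distance $r$ of $u$.

Now let $e=uv$ and $b=b_e$, and put $z=P^Tb=b-L\Gamma b$. This is the difference of rows $u$ and $v$ of $P$, and $z\perp\one$. Since $\Gamma L\Gamma\preceq\Gamma(L+D)\Gamma=\Gamma$,
\[
z^TL^+z=R_e(w)-2b^T\Gamma b+b^T\Gamma L\Gamma b\le1-b^T\Gamma b .
\]
It remains to show that $z^TL^+z\ge d_e-6r$.

This is clear if $d_e\le6r$. Otherwise $r<1/6$, and the closed $d$-balls $S,S'$ of radius $r$ around $u,v$ are disjoint. Take $h$ as in Lemma \ref{lem:sets}. Its mean under row $u$ of $P$ is at least $1-r$, and its mean under row $v$ is at most $r$. So $h^Tz\ge1-2r$. By Cauchy--Schwarz, Lemma \ref{lem:sets} and $d_e\le1$,
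\[
z^TL^+z\ge\frac{(h^Tz)^2}{h^TLh}\ge(1-4r)(d_e-2r)\ge d_e-6r. \qedhere
\]
\end{proof}

\subsubsection{Combining the Two Embeddings}

Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of $L$, with orthonormal eigenvectors $x_1,\dots,x_{n-1}$. We show that, up to a small error, $T$ comes from few of them. The remaining directions are then free for the local embedding.

\begin{lemma}\label{lem:tail}
For every integer $2\le j\le n$ there is $k\le n/j$ with $\sum_{i>k}1/\lambda_i\le2jn$.
\end{lemma}

\begin{proof}
Take a maximal set $Q$ of vertices whose pairwise hop distances in $G$ are at least $2j-1$, and let $k=|Q|$. The hop balls of radius $j-1$ around these vertices are disjoint, and each has at least $j$ vertices. So $k\le n/j$.

Every vertex $u$ is within $2j$ hops of some $\pi(u)\in Q$. Edges have resistance at most one, so $R_{u,\pi(u)}(w)\le2j$. Columns $u$ and $v$ of $(L^+)^{1/2}$ are at squared distance $R_{uv}(w)$. Replacing each column $u$ by column $\pi(u)$ therefore gives a matrix of rank at most $k$, at squared Frobenius distance at most $2jn$ from $(L^+)^{1/2}$. The Eckart--Young theorem completes the proof.
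\end{proof}

\begin{proposition}\label{prop:add}
If $T\le2n^{3/2}$, then
\[
\Phi\ge\bigl(1-O(n^{-1/12})\bigr)\Bigl(\frac n{\sqrt2}+\frac{2T}{\sqrt n}\Bigr),
\]
with an absolute implied constant.
\end{proposition}

\begin{proof}
Take $r=n^{-1/12}$ in the definition of $\Gamma$, and set
\[
X=\Bigl(\Pi\Gamma\Pi+\frac4n(L^+)^2\Bigr)^{1/2}.
\]
By Lemma \ref{lem:killed} and $d_e\le1$, every edge satisfies
\[
\|Xb_e\|^2=b_e^T\Gamma b_e+d_e^2\le1+6r .
\]
Since $X\Pi=X$, Lemma \ref{lem:flow}(c) gives $\Phi\ge\Tr X/\sqrt{1+6r}$.

We have $\Pi\Gamma\Pi\succeq(\Pi\Gamma^{1/2}\Pi)^2$, and the square root is operator monotone. Therefore
\[
X\succeq\frac2{\sqrt n}L^+\qquad\text{and}\qquad X\succeq\Pi\Gamma^{1/2}\Pi .
\]
Take $k\le n^{3/4}$ from Lemma \ref{lem:tail} with $j=\lceil n^{1/4}\rceil$. The first inequality gives
\[
\sum_{i\le k}x_i^TXx_i\ge\frac2{\sqrt n}(T-2jn)=\frac{2T}{\sqrt n}-O(n^{3/4}).
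\]
The second inequality, with two applications of Jensen's inequality to $t\mapsto t^{-1/2}$, gives
\[
\sum_{i>k}x_i^TXx_i\ \ge\ \sum_{i>k}\bigl(x_i^T(L+D)x_i\bigr)^{-1/2}\ \ge\ \frac{(n-1-k)^{3/2}}{\sqrt{\Tr(L+D)}} .
\]
Here $\Tr L=2(n-1)$, and $\Tr D=O(n^{11/12})$ by \eqref{eq:trD} and the hypothesis on $T$. So the last expression is $n/\sqrt2-O(n^{11/12})$. Adding the two sums gives the required bound on $\Tr X$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:general}]
If $T>2n^{3/2}$, then \eqref{eq:global} gives $\alpha(G)<\sqrt n/8<\sqrt{n/32}$. Otherwise, Proposition \ref{prop:add} and the AM--GM inequality give
\[
\Phi^2\ge\bigl(1-O(n^{-1/12})\bigr)\cdot4\cdot\frac n{\sqrt2}\cdot\frac{2T}{\sqrt n}=\bigl(1-O(n^{-1/12})\bigr)\sqrt{32n}\;T .
\]
By \eqref{eq:alpha}, $\alpha(G)\le(1+O(n^{-1/12}))\sqrt{n/32}$.
\end{proof}

\subsubsection{A Matching Family}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}]
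Choose an integer $k$ with $|k-\sqrt{2n}|\le1$ such that $s=(n-k+1)/2$ is an integer. Let $G$ consist of two copies of $K_s$ joined by a path with $k$ edges. Give weight $2/s$ to the clique edges and weight $1$ to the path edges. The total is $n-1$ and every edge has effective resistance one, so these are the Lewis weights. Vertices in different cliques are at resistance at least $k$. Hence $nT\ge s^2k$.

To bound $\Phi$, use the routing $F=\diag(w)B^TL^+$, whose cost is $\sum_ew_e\|L^+b_e\|$. A clique edge that does not touch the path has $Lb_e=2b_e$, and so $\|L^+b_e\|=1/\sqrt2$. These edges have total weight at most $n$. The other edges have total weight at most $k+4$, and $\|L^+b_e\|\le\sqrt n/2$ for them by Lemma \ref{lem:sets}. Thus
\[
\Phi\le\frac n{\sqrt2}+\frac{(k+4)\sqrt n}2=\sqrt2\,n+O(\sqrt n).
\]
Consequently
\[
\alpha(G)\ge\frac{(n-1)s^2k}{n\Phi^2}\ge\bigl(1-O(n^{-1/2})\bigr)\frac{\sqrt{2n}}8=\sqrt{n/32}-O(1). \qedhere
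\]
\end{proof}

\section{Computing Near-Optimal Weights (Proof of Theorem \ref{thm:algorithm})}\label{sec:algorithm}

\subsection{Oblivious Routing and Sketching}

We use two known results. The first is the $\ell_1$-oblivious routing of Rozho\v n, Grunau, Haeupler, Zuzic and Li, for unit edge lengths. See \cite{KPR25} for a later construction.

\begin{fact}[{\cite[Section 4]{RGH22}}]\label{fact:obl}
In time $\widetilde O(m)$ one can compute a representation of a matrix $A\in\R^{m\times n}$ such that products of $A$ and $A^T$ with a vector take time $\widetilde O(m)$, and for every $y\perp\one$,
\[
BAy=y,\qquad \|Ay\|_1\le\kappa\,\min\{\|f\|_1:Bf=y\}.
\]
Here $1\le\kappa\le\log^{O(1)}(2n)$ is a known bound.
\end{fact}

In particular, each column of $AB$ has $\ell_1$ norm at most $\kappa$. By the triangle inequality, all $Z,U\in\R^{m\times n}$ satisfy
\begin{equation}\label{eq:AB}
\|ABZ\|_{2,1}\le\kappa\|Z\|_{2,1},\qquad\|(AB)^TU\|_{2,\infty}\le\kappa\|U\|_{2,\infty}.
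\end{equation}
The matrix $A\Pi$ is a routing, and it equals $ABF$ for an optimal routing $F$. Hence
\begin{equation}\label{eq:crude}
\Phi\le\|A\Pi\|_{2,1}\le\kappa\Phi .
\end{equation}

\begin{fact}[Johnson--Lindenstrauss \cite{JL84}]\label{fact:jl}
Let $H\in\R^{m\times n}$, $0<\delta\le1$ and $\ell\ge1+\ln m$. From $O(\ell/\delta^2)$ products of $H$ with fresh random vectors, one obtains numbers $h_e$ such that, with probability at least $1-e^{-\ell}$,
\[
\|H_e\|\le h_e\le(1+\delta)\|H_e\|\qquad\text{for all }e\in E.
\]
We call these \emph{$\delta$-estimates} for $H$.
\end{fact}

\subsection{The Algorithm}

Set $\ell=\lceil C\ln(n/\eps)\rceil$ and $N=\lceil3200^2\kappa^8\ell^3/\eps^2\rceil$. The absolute constant $C$ is chosen so large that $\ell\ge2$ and $e^{\ell}\ge n(N+m+3)$. The matrices $Z_t,H_t,U_t,X_t,Y_t,\bar Y_t,F$ below are never formed explicitly.

\begin{enumerate}
\item Let $\Lambda$ be the sum of $1$-estimates for $A\Pi$. Put
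\[
\omega=2\kappa\Lambda,\qquad W=6\ell\omega^2,\qquad\eta=W^{-1}\sqrt{\ell/N}.
\]
Start with $g_1=\one/m$ and $\bar Y_0=0\in\R^{m\times n}$.
\item For $t=1,\dots,N$:
\begin{enumerate}
\item Define $Z_t=\diag(g_t)\bar Y_{t-1}$ and $H_t=A(\Pi-BZ_t)$.
\item Compute $1$-estimates $h_t$ for $H_t$, and define
\[
U_t=\diag(h_t)^+H_t,\quad X_t=2\Lambda A^TU_t,\quad Y_t=B^TX_t,\quad\bar Y_t=\tfrac{t-1}t\bar Y_{t-1}+\tfrac1tY_t .
\]
\item Draw a fresh uniform vector $\xi\in\{\pm1\}^n$ and compute
\[
\hat p_{t,e}=2(Y_t\xi)_e(\bar Y_{t-1}\xi)_e-(\bar Y_{t-1}\xi)_e^2 .
\]
Let $\tilde p_{t,e}$ be $\hat p_{t,e}$ clipped to $[-W,W]$.
\item Set $g_{t+1,e}\propto g_{t,e}\exp(\eta\tilde p_{t,e})$, normalized to total one.
\end{enumerate}
\item Define $F=\frac1N\sum_t(Z_t+H_t)$. Compute $(\eps/8)$-estimates $f$ for $F$, and return $g=f/\sum_ef_e$.
\end{enumerate}

Here $Z_t$ is a tentative flow, and $H_t$ routes the demand that $Z_t$ leaves unmet. The columns of $\Pi-BZ_t$ are orthogonal to $\one$, so $B(Z_t+H_t)=\Pi$. Thus $F$ is a routing, whatever the random choices.

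\paragraph{Running time.}
We store only $\Lambda$ and the vectors $g_t,h_t$. Once these are fixed, every matrix in steps 2(a) and 2(b) is obtained from $\Pi$ and earlier matrices by linear combinations and by \emph{left} multiplication with $A$, $A^T$, $B$, $B^T$ or a diagonal matrix. To multiply a matrix of round $t$ by a vector $x$, we replay rounds $1,\dots,t$ with each matrix replaced by its product with $x$. This takes time $\widetilde O(mt)$. In the same way, $Fx$ takes time $\widetilde O(mN)$.

Each round needs $O(\ell)$ such products, and step 3 needs $O(\ell/\eps^2)$. The total time is
\[
\widetilde O(mN^2+mN/\eps^2)=\widetilde O(m/\eps^4).
\]

\subsection{Analysis}

Let $\mathcal E$ be the event that all $N+2$ uses of Fact \ref{fact:jl} succeed. On $\mathcal E$, \eqref{eq:crude} gives $\Phi\le\Lambda\le2\kappa\Phi$. We also have $\|U_t\|_{2,\infty}\le1$ and $\ip{U_t}{H_t}\ge\frac12\|H_t\|_{2,1}$. With \eqref{eq:AB}, it follows that on $\mathcal E$,
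\begin{equation}\label{eq:width}
\|Y_t\|_{2,\infty},\ \|\bar Y_t\|_{2,\infty}\le\omega\le4\kappa^2\Phi,
\qquad\ip{X_t}{\Pi-BZ_t}=2\Lambda\ip{U_t}{H_t}\ge\Phi\|H_t\|_{2,1}.
\end{equation}
The conditional mean of $\hat p_{t,e}$, given everything before $\xi$ is drawn, is
\[
p_{t,e}=2\ip{Y_{t,e}}{\bar Y_{t-1,e}}-\|\bar Y_{t-1,e}\|^2 .
\]
We prove three inequalities for these payoffs. The first bounds the cost of the flow in one round.

\begin{lemma}\label{lem:round}
On $\mathcal E$, for every $t$,
\[
\ip{g_t}{p_t}\le2\ip{X_t}\Pi+\Phi^2-2\Phi\|Z_t+H_t\|_{2,1}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
\sum_eg_{t,e}\|\bar Y_{t-1,e}\|^2\ge\|Z_t\|_{2,1}^2\ge2\Phi\|Z_t\|_{2,1}-\Phi^2 .
\]
By \eqref{eq:width},
\[
\sum_eg_{t,e}\ip{Y_{t,e}}{\bar Y_{t-1,e}}=\ip{X_t}{BZ_t}\le\ip{X_t}\Pi-\Phi\|H_t\|_{2,1}.
\]
Combine the two bounds and use the triangle inequality.
\end{proof}

The second is the usual follow-the-leader bound for squared loss \cite{CL06}.

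\begin{lemma}\label{lem:ftl}
On $\mathcal E$, for every edge $e$,
\[
\sum_{t=1}^Np_{t,e}\ge N\|\bar Y_{N,e}\|^2-4\omega^2(1+\ln N).
\]
\end{lemma}

\begin{proof}
Expanding $\bar Y_t=\bar Y_{t-1}+(Y_t-\bar Y_{t-1})/t$ gives
\[
t\|\bar Y_{t,e}\|^2-(t-1)\|\bar Y_{t-1,e}\|^2=p_{t,e}+\frac1t\|Y_{t,e}-\bar Y_{t-1,e}\|^2\le p_{t,e}+\frac{4\omega^2}t .
\]
Sum over $t$.
\end{proof}

The third is the regret bound for exponential weights \cite{CL06}, with estimated payoffs.

\begin{lemma}\label{lem:hedge}
With probability at least $1-1/n$, the event $\mathcal E$ holds and
\[
\max_e\sum_{t=1}^Np_{t,e}\le\sum_{t=1}^N\ip{g_t}{p_t}+7W\sqrt{N\ell}.
\]
\end{lemma}

\begin{proof}
We have $|\eta\tilde p_{t,e}|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Comparing the sum of the unnormalized weights with a single weight gives, for every outcome,
\begin{equation}\label{eq:hedge}
\max_e\sum_t\tilde p_{t,e}-\sum_t\ip{g_t}{\tilde p_t}\le\frac{\ln m}\eta+\eta W^2N\le2W\sqrt{N\ell}.
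\end{equation}

Let $q_{t,e}$ be the conditional mean of $\tilde p_{t,e}$ given everything before $\xi$ is drawn in round $t$. Consider the $m$ sequences $q_{t,e}-\tilde p_{t,e}$ and the sequence $\ip{g_t}{\tilde p_t-q_t}$. They are martingale differences, and each term lies conditionally in an interval of length $2W$. By the Azuma--Hoeffding inequality, all $m+1$ sums are at most $W\sqrt{2N\ell}$, except with probability $(m+1)e^{-\ell}$. This step does not condition on $\mathcal E$.

It remains to bound the bias caused by clipping. Fix a history in which $\|Y_{t,e}\|$ and $\|\bar Y_{t-1,e}\|$ are at most $\omega$, as they are on $\mathcal E$. Each of $(Y_t\xi)_e$ and $(\bar Y_{t-1}\xi)_e$ has fourth moment at most $3\omega^4$. By Hoeffding's inequality, each exceeds $\omega\sqrt{2\ell}$ in absolute value with probability at most $2e^{-\ell}$. Hence $\mathbb E\,\hat p_{t,e}^2\le27\omega^4$ and $\Pr[|\hat p_{t,e}|>W]\le4e^{-\ell}$. By Cauchy--Schwarz,
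\[
|p_{t,e}-q_{t,e}|\le\sqrt{27}\,\omega^2\cdot2e^{-\ell/2}\le W/\sqrt N,
\]
since $\ell\ge2$ and $e^\ell\ge N$.

Replacing $\tilde p$ by $p$ in \eqref{eq:hedge} therefore costs at most $2W\sqrt{2N\ell}+2W\sqrt N$, for a total of at most $7W\sqrt{N\ell}$. The failure probability, including that of $\mathcal E$, is at most $(N+m+3)e^{-\ell}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Assume the event of Lemma \ref{lem:hedge}. Let $\bar X=\frac1N\sum_tX_t$, so that $B^T\bar X=\bar Y_N$, and put $y=\|\bar Y_N\|_{2,\infty}$. Lemma \ref{lem:flow}(c) gives $\ip{\bar X}\Pi\le\Phi y$. Combining Lemmas \ref{lem:ftl}, \ref{lem:hedge} and \ref{lem:round}, and using the convexity of $\|\cdot\|_{2,1}$, we obtain
\[
y^2-\theta\ \le\ \frac1N\sum_t\ip{g_t}{p_t}\ \le\ 2\Phi y+\Phi^2-2\Phi\|F\|_{2,1}.
\]
The error term here is
\[
\theta=\frac{4\omega^2(1+\ln N)}N+7W\sqrt{\frac\ell N}\le\frac{50\,\omega^2\ell^{3/2}}{\sqrt N}\le\frac{800\,\kappa^4\ell^{3/2}\Phi^2}{\sqrt N}\le\frac{\eps\Phi^2}4 .
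\]
Rearranging gives
\[
2\Phi\|F\|_{2,1}\le2\Phi^2-(y-\Phi)^2+\theta ,
\]
and so $\|F\|_{2,1}\le(1+\eps/8)\Phi$.

Finally, $\|F_e\|\le f_e\le(1+\eps/8)\|F_e\|$ for all $e$. By Lemma \ref{lem:flow}(a), the returned weights satisfy
\[
\frac{\cK(g)}n\le\Bigl(\sum_ef_e\Bigr)\sum_{e:F_e\ne0}\frac{\|F_e\|^2}{f_e}\le(1+\eps/8)\|F\|_{2,1}^2\le(1+\eps/8)^3\Phi^2\le(1+\eps)\frac{\cK^*}n. \qedhere
\]
\end{proof}

\end{document}
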